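\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TRIV}{\mathrm{TRIV}}
\newcommand{\GK}{C_{\mathrm{GK}}}

\title{Conformal Prediction for Hidden Attributes:\\ From Counting Groups to Measuring Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction can guarantee coverage conditional on a few groups, but it cannot usefully do so conditional on the whole covariate vector. Kandinsky conformal prediction considers a setting between these extremes. Groups are defined by a hidden attribute $Z$ whose distribution given the covariates and label is known, and the guarantees need more calibration points than groups. We ask for coverage on \emph{every} group of $Z$ and determine what it costs. For every attribute and data distribution, the best conformal predictor on $n$ points performs, up to a logarithmic factor in $n$, like an oracle that must also cover individually any test point that $Z$ singles out from a crowd of $n$. For exact coverage conditional on a finite attribute, the same limit binds every distribution-free method. When the information density concentrates, this gives an all-or-nothing transition at $\ln n=I(Z;X,Y)$. For memoryless attributes we compute the threshold for groups of every exponential size, down to single values of $Z$. At fixed accuracy, the worst-case exponent of the sample size is the Shannon capacity. If efficiency is required only under a working model for the marginal distribution, the exponent is the larger of half the mutual information and the G\'acs--K\"orner common information.
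\end{abstract}

\section{Introduction}

Conformal prediction \citep{VGS05} turns a score function and $n$ calibration examples into a set $\cC(X)$ that contains the label $Y$ with probability $1-\alpha$, whatever the data distribution. This probability is an average, and some subpopulations may be covered far less often. Two facts frame the attempts to repair this. Coverage conditional on a continuous $X$ forces trivial sets \citep{V12,LW14,BCRT21}. Coverage conditional on a short list of groups is achievable, whether the groups are disjoint \citep{VLNG03} or overlapping \citep{JNRR23,GCC25}.

Kandinsky conformal prediction \citep{BWW25} adds \emph{fractional} groups. A group is an event $\{Z\in G\}$ about an attribute that the predictor never sees, and the membership probabilities $\PP[Z\in G\mid X,Y]$ are known. The guarantee takes the form
\begin{equation}\label{eq:goal}
\PP[Y\in\cC(X)\mid Z\in G]\ \ge\ 1-\alpha-\frac{\gamma}{\PP[Z\in G]}
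\end{equation}
for all $G$ in a list $\mathcal G$, with slack $\gamma$ of order $\sqrt{|\mathcal G|/n}$. This formulation contains both extremes, since $Z$ can be the cell of a partition or $X$ itself. It also contains everything between them, such as inferred demographic attributes, noisy measurements and blurred locations. It therefore lets us ask a general question. Which attributes can one condition on with $n$ examples, and how small can the sets be?

In this paper, we answer this question with \eqref{eq:goal} required for \emph{all} measurable $G$. The answer does not depend on the number of groups, except through a logarithm. View the membership probabilities as a channel from $(X,Y)$ to $Z$, and imagine a decoder that uses $Z$ to pick the test point out of the $n+1$ examples. Where the decoder succeeds, conditioning on $Z$ is as costly as conditioning on the test point itself. Where it fails, conditioning on $Z$ costs no more than it would if the distribution were known.

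For example, suppose that $Z$ consists of $p$ independent fair bits and that the data contain a proxy for each bit, wrong with probability $1/4$. The membership functions span a space of dimension $2^p$. The true sample sizes, up to factors $e^{o(p)}$, are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Coverage for every value of $Z$ ($\gamma=0$), any distribution-free method & $1.5^p$\\
Small constant $\gamma$, conformal methods & $(1.139\ldots)^p$\\
Small constant $\gamma$, any distribution-free method, given a working model & $(1.067\ldots)^p$\\
\bottomrule
\end{tabular}
\end{center}

We make three contributions.
\begin{enumerate}
\item We characterize the optimal efficiency of conformal prediction for every attribute, every distribution and every slack (Theorem~\ref{thm:main}). A single algorithm attains it and is valid at every $n$. For $\gamma=0$ and finite $\cZ$, which includes any finite list of overlapping, fractional and label-dependent groups, the characterization holds among all distribution-free methods.
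\item We show that the transition from trivial sets to oracle sets is sharp and occurs at the mutual information (Corollary~\ref{cor:mi}). For memoryless attributes we give a single-letter formula for the threshold at every exponential scale of $\gamma$ (Theorem~\ref{thm:rare}).
\item We characterize the sample complexity when validity is required for all i.i.d.\ data but efficiency only under a working model (Theorem~\ref{thm:work}). For memoryless attributes its exponent is $\max\{I/2,\GK\}$, where $\GK$ is the G\'acs--K\"orner common information. Without a working model it is the capacity (Corollary~\ref{cor:exp}).
\end{enumerate}

\subsection{Related Work}

The closest work is \citet{BWW25}, whose model of fractional membership we adopt. Earlier positive results measure a family of groups by its linear or VC dimension \citep{BCRT21,JNRR23,GCC25}, and the lower bounds of \citet{ACDK24} concern binary groups. These dimensions are exponential or infinite for the noisy attributes studied here. Our first algorithm is an instance of the randomized dual construction of \citet{GCC25}, and its validity proof is theirs. What is new is the evaluation of its cost and the matching converse.

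\citet{HB25} obtain coverage conditional on a noisy copy of $X$ that the predictor draws and sees. \citet{YJ26} cover finitely many sources whose identity is hidden at test time, and prove asymptotic optimality. \citet{TBR26} derive universality, impossibility and marginal optimality from testing theory. None of these works determines how the achievable efficiency depends jointly on $n$ and on the attribute.

Our lower bounds use the resampling device of \citet{BCRT21}. We combine it with random coding and with decoders that may abstain \citep{F68}. The upper bound is related to channel resolvability \citep{HV93} and to the sample size of importance sampling \citep{CD18}. Rare groups require multiplicative error bounds, which lead to a clipped version of the information density.

Section~\ref{sec:work} is in the spirit of testable learning \citep{RV23}, where the general upper and lower bounds of \citet{GKK23} differ by a square. \citet{LB21} found that distribution-free inference on a conditional mean is possible for discrete features with up to about $n^2$ values. They use a collision statistic from distribution testing \citep{CDVV14}, and our test carries this idea through an arbitrary channel. \citet{HB26} study distribution-free certificates for a blurred total variation distance. The role of metric entropy under a known marginal goes back to \citet{BI91}.

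\section{Preliminaries}

All spaces are standard Borel and $\alpha\in(0,1)$ is fixed. An example is $V=(X,Y)\sim\cD$. The attribute $Z\in\cZ$ depends on $V$ through a statistic $W=\phi(V)$, possibly $V$ itself. Given $W$, it is drawn from a known channel $K(\cdot\mid W)$, independently of everything else. We write $w=\phi(v)$, and we denote the laws of $W$ and $Z$ by $P$ and $\nu$. The membership function of $G\subseteq\cZ$ is $\Phi_G(w)=K(G\mid w)$. More generally, $\Phi_g(w)=\int g\,dK(\cdot\mid w)$ for $g:\cZ\to[0,1]$, and $\cF$ is the convex class of all such functions.

A \emph{rule} is a function $u(x,y)\in[0,1]$, the probability that $y$ is left out of $\cC(x)$. A \emph{predictor} maps the calibration data $D=(V_1,\dots,V_n)$, $n\ge1$, to a rule $u(\cdot\,;D)$. Every randomized prediction set defines such a map.

\begin{definition}[Validity]
Let $\gamma\in[0,1]$. A predictor is \emph{i.i.d.\ $\gamma$-valid} if, for all i.i.d.\ laws of $(V_1,\dots,V_{n+1})$ and all measurable $G\subseteq\cZ$,
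\begin{equation}\label{eq:valid}
\E\big[\Phi_G(W_{n+1})\,(u(V_{n+1};D)-\alpha)\big]\le\gamma .
\end{equation}
It is \emph{conformally $\gamma$-valid} if this holds for all exchangeable laws.
\end{definition}

Condition \eqref{eq:valid} is \eqref{eq:goal}, and it extends to all of $\cF$ by integrating over level sets of $g$. For $\gamma=0$ it says that $\PP[Y\in\cC(X)\mid Z]\ge1-\alpha$ almost surely. The guarantee is one-sided and averaged over $D$. Our lower bounds therefore also apply to two-sided guarantees, and to training-conditional ones once the failure probability is added to $\gamma$.

Given a score $S(v)\in[0,1]$, the cost and the violation of a rule are
\[
\cost(u)=\E[S(V)(1-u(V))],\qquad \Delta(u)=\sup_G\E[\Phi_G(W)(u(V)-\alpha)].
\]
The cost of a predictor is that of its mean rule $\bar u(v)=\E_{D\sim\cD^n}u(v;D)$. Minimizing this cost under coverage constraints is dual to quantile regression of the score. If $S$ is proportional to the inverse conditional density of $Y$, the cost is proportional to the expected size of the set. Our benchmarks are the oracle and the coin flip $u\equiv\alpha$:
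\[
\OPT_\gamma=\inf\{\cost(u):\Delta(u)\le\gamma\},\qquad \TRIV=(1-\alpha)\,\E S(V).
\]

Finally, $r(w,z)\in[0,\infty]$ is a jointly measurable likelihood ratio of $K(\cdot\mid w)$ to $\nu$. That is, $K(dz\mid w)=r(w,z)\nu(dz)$ outside the $\nu$-null set $\{z:r(w,z)=\infty\}$. The mutual information is $I(W;Z)=\E\ln r(W,Z)$.

\section{Conformal Prediction for All Groups of an Attribute}\label{sec:main}

In this section we give the algorithm, the quantity that governs its cost, and the main theorem. Proofs are in Appendix~\ref{app:main}.

\begin{algorithm}[h]
\caption{Test-time calibration over all groups}\label{alg:main}
\textbf{Input:} $V_1,\dots,V_n$, $X_{n+1}$, $K$, $S$, $\alpha$, $\gamma$
\begin{algorithmic}[1]
\STATE For a candidate label $y$, set $N=n+1$ and $V_N=(X_{n+1},y)$.
\STATE Let $u^y\in[0,1]^N$ be the solution of least Euclidean norm of
\[
\min_{u\in[0,1]^N}\ \frac1N\sum_{i=1}^N S(V_i)(1-u_i)
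\quad\text{subject to}\quad
\sup_G\frac1N\sum_{i=1}^N\Phi_G(W_i)(u_i-\alpha)\le\gamma .
\]
\STATE Draw one uniform $U\in[0,1]$.
\end{algorithmic}
\textbf{Return:} $\cC(X_{n+1})=\{y:u^y_N\le U\}$
\end{algorithm}

The program is convex, and $u\equiv\alpha$ is feasible. For finite $\cZ$ it is a linear program. Its dual is test-time quantile regression over the functions $\int g\,dK(\cdot\mid w)$ with $g\ge0$, penalized by $\gamma\|g\|_\infty$.

\begin{definition}[Exposure]
With $W'\sim P$, let
\[
\ell(w,z)=\Big(\E\min\Big\{1,\frac{r(W',z)}{r(w,z)}\Big\}\Big)^{-1},
\]
where $\ell=1$ if $r(w,z)=0$ and $\ell=\infty$ if $r(w,z)=\infty$. For $M\ge1$, we say that $z$ \emph{exposes} $w$ at level $M$ if $\ell(w,z)>M$.
\end{definition}

Informally, $\ell(w,z)$ is the size of the crowd in which $z$ still singles out $w$. The minimum discounts competitors that explain $z$ well but are too rare to appear in the crowd.

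Consider the attribute that reports the whole test point when it is exposed, and reports $Z$ otherwise. Its groups have indicators
\[
\chi_{G,B}(v,z)=\one\{\ell(w,z)\le M,\ z\in G\}+\one\{\ell(w,z)>M,\ v\in B\}.
\]
The violation and the oracle cost for this attribute are
\[
\Delta_M(u)=\sup_{G,B}\E[\chi_{G,B}(V,Z)(u(V)-\alpha)],\qquad
L_\gamma(M)=\inf\{\cost(u):\Delta_M(u)\le\gamma\}.
\]

\begin{theorem}\label{thm:main}
Fix any channel $K$, distribution $\cD$ and score $S$. Let $\gamma\in[0,1]$, $M\ge1$, $\epsilon\in(0,1)$ and $\Lambda=1+\ln\big(\min\{1/\gamma,|\cZ|\}/\epsilon\big)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} is conformally $\gamma$-valid for every $n$.
\item[(b)] If $n+1\ge\max\{4M\Lambda/(\alpha\epsilon)^2,\ 4/\epsilon^4\}$, its cost is at most $L_\gamma(M)+4\epsilon$.
\item[(c)] Every conformally $\gamma$-valid predictor has cost at least
\[
L_\gamma(M)-\frac4\alpha\sqrt{\frac{n+1}M}.
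\]
If $\gamma=0$ and $\cZ$ is countable, so does every i.i.d.\ $0$-valid predictor.
\end{enumerate}
\end{theorem}

Thus the optimal cost lies between $L_\gamma(Cn)-\epsilon$ and $L_\gamma(n/(C\Lambda))+4\epsilon$ for $n\ge C\Lambda$, where $C$ depends only on $\alpha$ and $\epsilon$. The lower bound holds at each $\cD$, even for predictors designed for that $\cD$. The algorithm knows neither $\cD$ nor $M$.

The two directions use the same split of the channel. For (b), we cap the likelihood ratio at the level of exposure. The capped part concentrates multiplicatively at each $z$, so a slightly shrunken oracle rule is feasible on the sample. For (c), we treat the sample as a codebook and build a group from the decoding regions of its poorly covered points. Decoding errors are small \emph{relative to the mass of that group}, which is why the bound holds for arbitrarily small $\gamma$.

\subsection{Applications}

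\paragraph{Mondrian and Overlapping Groups}
If $Z$ is the cell of a finite partition, then $\ell(W,Z)=1/\nu(Z)$. The theorem says that cells with many examples are calibrated as by an oracle, and that cells of probability well below $1/n$ must be covered pointwise when $\gamma=0$.

Now take any $d$ overlapping fractional groups with memberships $\Phi_1,\dots,\Phi_d$. Let $Z$ consist of a uniform index $j$ and a Bernoulli$(\Phi_j(W))$ bit. Then $0$-validity means coverage at least $1-\alpha$ on every group and on its complement, and $|\cZ|=2d$. Theorem~\ref{thm:main} gives the optimal cost of this guarantee among all distribution-free predictors, at every distribution, up to a factor $O(\log 2d)$ in $n$.

\paragraph{The Mutual Information Threshold}
When $\gamma$ is not too small, exposure can be replaced by the likelihood ratio.

\begin{corollary}\label{cor:mi}
For $\gamma>0$ and $m,M\ge1$,
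\[
\TRIV-\gamma-\PP[r(W,Z)\le M]\ \le\ L_\gamma(M)\ \le\ \OPT_\gamma+\frac{\PP[r(W,Z)>m]+m/M}{\gamma}.
\]
In particular, fix $\gamma,c>0$ and take a sequence of problems with $I=I(W;Z)\to\infty$ and $\ln r(W,Z)/I\to1$ in probability. If $\ln n\ge(1+c)I$, Algorithm~\ref{alg:main} has cost at most $\OPT_\gamma+o(1)$. If $\ln n\le(1-c)I$, every conformally $\gamma$-valid predictor has cost at least $\TRIV-\gamma-o(1)$.
\end{corollary}

For instance, if $W\sim N(0,I_p)$ and $Z=W+N(0,\sigma^2I_p)$, the threshold is $(1+\sigma^{-2})^{p/2+o(p)}$. For a fixed problem with $r(W,Z)<\infty$ almost surely, the algorithm asymptotically matches the oracle for every $\gamma>0$, even if $Z$ is continuous. If $Z=X$ is nonatomic, then $r(W,Z)=\infty$ and we recover the classical impossibility.

\paragraph{Rare Groups}
Guarantee \eqref{eq:goal} protects groups of probability well above $\gamma$, so rare groups call for exponentially small slack. Call the problem \emph{memoryless} if $P=\pi^{\otimes p}$ and $K=k^{\otimes p}$, where $k$ is a fixed channel between finite alphabets $\mathcal A$ and $\mathcal B$, and $\pi$ has full support. The score may depend on $W$ in any way. For $s\in[0,1]$ and $k(b\mid a)>0$, with the convention $0^0=0$, let
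\[
i_s(a,b)=\ln\frac{k(b\mid a)^s}{\sum_{a'}\pi(a')k(b\mid a')^s}.
\]
For channels $k'$ that vanish wherever $k$ does, define
\[
J(k')=\max_{0\le s\le1}\sum_{a,b}\pi(a)k'(b\mid a)\,i_s(a,b),\qquad
\mathrm d(k')=\sum_a\pi(a)\,\mathrm{KL}\big(k'(\cdot\mid a)\,\|\,k(\cdot\mid a)\big),
\]
and let
\[
R^\star(\tau)=\max\{J(k'):\mathrm d(k')\le\tau\},\qquad\tau\in[0,\infty].
\]
Here $J$ is the generalized mutual information of \citet{KS93}, restricted to $s\le1$. The value $R^\star(0)$ is the mutual information $I(\pi,k)$ of one coordinate.

\begin{theorem}\label{thm:rare}
Consider memoryless problems with $p\to\infty$, $\gamma\to0$, $p^{-1}\ln(1/\gamma)\to\tau\in[0,\infty]$ and $p^{-1}\ln n\to R$. The value $\gamma=0$ is allowed.
\begin{enumerate}
\item[(a)] If $R>R^\star(\tau)$, Algorithm~\ref{alg:main} has cost at most $\OPT_\gamma+o(1)$.
\item[(b)] If $R<R^\star(\tau)$, every conformally $\gamma$-valid predictor has cost at least $\TRIV-o(1)$. For $\gamma=0$, so does every i.i.d.\ $0$-valid predictor.
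\end{enumerate}
\end{theorem}

For fair bits flipped with probability $\delta\in(0,1/2)$, the maximum is at $s=1$ and
\[
R^\star(\tau)=\ln2+(1-\delta_\tau)\ln(1-\delta)+\delta_\tau\ln\delta .
\]
Here $\delta_\tau$ is the smallest flip probability within divergence $\tau$ of $\delta$. The threshold rises from the mutual information at $\tau=0$ to $\ln(2-2\delta)$, where every single value of $Z$ is covered.

\section{Calibration with a Working Model}\label{sec:work}

For $\gamma>0$, Theorem~\ref{thm:main} leaves open whether a predictor that uses independence can do better. In this section we show that it cannot improve the worst-case exponent, and we determine what it gains from a working model for the law of $W$. Proofs are in Appendix~\ref{app:work}.

\begin{definition}[Sample complexity]
For a class $\mathcal P$ of laws of $W$, let $n_\epsilon(\mathcal P)$ be the least $n$ for which some i.i.d.\ $\epsilon$-valid predictor has cost at most $\OPT_0+\epsilon$ at every $\cD$ whose $W$-marginal lies in $\mathcal P$.
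\end{definition}

Validity is still required for all distributions, including those outside $\mathcal P$. The law of the score given $W$ is unknown and must be learned. For the lower bounds we assume that this law is unrestricted, in the sense that $v\mapsto(\phi(v),S(v))$ has a measurable right inverse defined for all $w$ and all scores in $[0,1]$.

Two quantities matter. Let $M_\rho=\inf\{M\ge1:\PP[r(W,Z)>M]\le\rho\}$. Let $H_\rho$ be the logarithm of the size of a smallest $\rho$-net of $\cF$ in $L^1(P)$ by $[0,1]$-valued functions. Algorithm~\ref{alg:work} learns a rule from about $H_\rho$ examples and certifies it from about $\sqrt{M_\rho}$ more. It uses $\tilde r=r\one\{r\le M\}$ and the features
\[
\xi(v;u)=\big(\tilde r(w,\cdot),\ u(v)\tilde r(w,\cdot)\big)\in L^2(\nu)\times L^2(\nu).
\]
In the algorithm, $\nu$, $r$ and the violation $\Delta_P$ of a function of $w$ are computed from the working model $P$.

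\begin{algorithm}[h]
\caption{Learn and certify}\label{alg:work}
\textbf{Input:} three blocks of $m$ examples, $K$, $P$, $\eta$, a smallest $\eta^3$-net $\cN$ of $\cF$, and $M=M_{\eta^3}$
\begin{algorithmic}[1]
\STATE For $\Phi\in\cN$, let $u_\Phi(v)$ be $(S(v)-\Phi(w)/\eta)/\eta$ clipped to $[0,1]$.
\STATE Let $\widehat\E$ average over the first block. Call $u_\Phi$ \emph{admissible} if some witness $u_0(w)\in[0,1]$ satisfies
\[
\Delta_P(u_0)\le3\eta\quad\text{and}\quad\big|\widehat\E[\Psi u_\Phi]-\E_P[\Psi u_0]\big|<\eta^2\ \text{ for all }\Psi\in\cN .
\]
\STATE If no rule is admissible, return $u\equiv0$. Otherwise let $\hat u$ be an admissible rule minimizing $\widehat\E[S(1-\hat u)]$, with witness $u_0$, and set $F_0=\E_P\,\xi(\cdot\,;u_0)$.
\STATE Let $\hat F$ and $\hat F'$ average $\xi(\cdot\,;\hat u)$ over the other two blocks. Set $T=\langle\hat F-F_0,\hat F'-F_0\rangle$.
\end{algorithmic}
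\textbf{Return:} $\hat u$ if $T\le10\eta^2$, and $u\equiv0$ otherwise
\end{algorithm}

\begin{theorem}\label{thm:work}
Let $\epsilon\in(0,1)$, $\kappa=\min\{\alpha,1-\alpha\}$, $\rho=8\sqrt\epsilon/\kappa$ and $\eta=\epsilon/25$. There is an absolute constant $C$ such that, for every $K$ and $P$,
\[
\max\Big\{\frac\epsilon5\sqrt{M_\rho},\ \frac12H_\rho\Big\}-1\ \le\ n_\epsilon(\{P\})\ \le\ \frac C{\epsilon^5}\Big(\sqrt{M_{\eta^3}}+H_{\eta^3}\Big).
\]
Algorithm~\ref{alg:work} attains the upper bound.
\end{theorem}

For a memoryless problem, join $a\in\mathcal A$ to $b\in\mathcal B$ when $k(b\mid a)>0$. The common information $\GK$ of \citet{GK73} is the entropy of the connected component that contains a letter drawn from $\pi$.

\begin{corollary}\label{cor:exp}
Let $K=k^{\otimes p}$ and fix $0<\epsilon\le(\kappa/128)^2$. Then
\begin{align*}
\lim_{p\to\infty}\frac1p\ln n_\epsilon(\{\pi^{\otimes p}\})&=\max\Big\{\frac{I(\pi,k)}2,\ \GK\Big\},\\
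\lim_{p\to\infty}\frac1p\ln n_\epsilon(\text{all laws on }\mathcal A^p)&=\max_{\pi'}I(\pi',k).
\end{align*}
Algorithm~\ref{alg:main} attains the second exponent.
\end{corollary}

For deterministic membership we have $\GK=I$, and the working model does not help. For a strictly positive channel we have $\GK=0$. So an arbitrarily small amount of noise in each coordinate cuts the exponent at least in half.

Two questions remain open. We do not determine the exponent for i.i.d.\ valid predictors when $\gamma=e^{-\tau p}$ with $0<\tau<\infty$. We also do not know how to implement either algorithm efficiently when $\cZ$ is exponentially large.

\begin{thebibliography}{99}\small
\bibitem[Areces et al.(2024)]{ACDK24} F. Areces, C. Cheng, J. Duchi, R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. \emph{COLT}, 2024.
\bibitem[Bairaktari et al.(2025)]{BWW25} K. Bairaktari, J. Wu, Z. S. Wu. Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. arXiv:2502.17264, 2025.
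\bibitem[Barber et al.(2021)]{BCRT21} R. F. Barber, E. Cand\`es, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 2021.
\bibitem[Benedek and Itai(1991)]{BI91} G. Benedek, A. Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.}, 1991.
\bibitem[Chan et al.(2014)]{CDVV14} S. Chan, I. Diakonikolas, P. Valiant, G. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
\bibitem[Chatterjee and Diaconis(2018)]{CD18} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
\bibitem[Csisz\'ar and K\"orner(2011)]{CK11} I. Csisz\'ar, J. K\"orner. \emph{Information Theory}, 2nd ed. Cambridge University Press, 2011.
\bibitem[Forney(1968)]{F68} G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Trans. Inform. Theory}, 1968.
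\bibitem[G\'acs and K\"orner(1973)]{GK73} P. G\'acs, J. K\"orner. Common information is far less than mutual information. \emph{Probl. Control Inform. Theory}, 1973.
\bibitem[Gallager(1968)]{G68} R. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[Gibbs et al.(2025)]{GCC25} I. Gibbs, J. Cherian, E. Cand\`es. Conformal prediction with conditional guarantees. \emph{JRSS B}, 2025.
\bibitem[Gollakota et al.(2023)]{GKK23} A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
\bibitem[Han and Verd\'u(1993)]{HV93} T. S. Han, S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem[Hore and Barber(2025)]{HB25} R. Hore, R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. \emph{JRSS B}, 2025.
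\bibitem[Hore and Barber(2026)]{HB26} R. Hore, R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.
\bibitem[Jung et al.(2023)]{JNRR23} C. Jung, G. Noarov, R. Ramalingam, A. Roth. Batch multivalid conformal prediction. \emph{ICLR}, 2023.
\bibitem[Kaplan and Shamai(1993)]{KS93} G. Kaplan, S. Shamai. Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment. \emph{AE\"U}, 1993.
\bibitem[Lee and Barber(2021)]{LB21} Y. Lee, R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}, 2021.
\bibitem[Lei and Wasserman(2014)]{LW14} J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{JRSS B}, 2014.
\bibitem[Rubinfeld and Vasilyan(2023)]{RV23} R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.
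\bibitem[Tibshirani et al.(2026)]{TBR26} R. Tibshirani, R. F. Barber, A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.
\bibitem[Vovk(2012)]{V12} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem[Vovk et al.(2003)]{VLNG03} V. Vovk, D. Lindsay, I. Nouretdinov, A. Gammerman. Mondrian confidence machine. Technical report, 2003.
\bibitem[Vovk et al.(2005)]{VGS05} V. Vovk, A. Gammerman, G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Witsenhausen(1975)]{W75} H. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 1975.
\bibitem[Yang and Jin(2026)]{YJ26} Y. Yang, Y. Jin. Multi-distribution robust conformal prediction. arXiv:2601.02998, 2026.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

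For fixed $z$ we write $r_z=r(W,z)$. Expectations involving $r_z$ are over $V\sim\cD$ only. Let $\sigma_M(w)=K(\{z:\ell(w,z)>M\}\mid w)$ be the probability that $w$ is exposed. Taking $G=\emptyset$ and $B=\{u>\alpha\}$ gives
\begin{equation}\label{eq:point}
\E[\sigma_M(W)(u(V)-\alpha)_+]\le\Delta_M(u).
\end{equation}

\begin{lemma}\label{lem:t}
For $\nu$-almost every $z$ we have $\ell(\cdot,z)\ge r(\cdot,z)$, and there is $t=t(z)\in[0,M]$ such that
\[
\ell(w,z)>M\iff r(w,z)>t,\qquad \E\min\{r_z,t\}=\frac tM,\qquad \PP[r_z>t]\le\frac1M .
\]
\end{lemma}
\begin{proof}
Since $\int_G\E r_z\,d\nu\le\nu(G)$ for all $G$, we have $\E r_z\le1$ almost everywhere. The function $f(x)=\E\min\{1,r_z/x\}$ is then continuous, nonincreasing and at most $1/x$ on $(0,\infty)$. As $\ell=1/f(r)$ for $0<r<\infty$, we get $\ell\ge r$.

The set $\{x:f(x)\ge1/M\}$ equals $(0,t]$ for some $t\in[0,M]$, which gives the equivalence. If $t>0$, then $f(t)=1/M$ and both remaining claims follow. If $t=0$, then $\PP[r_z>0]=\lim_{x\downarrow0}f(x)\le1/M$.
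\end{proof}

\begin{lemma}\label{lem:decode}
Let $N\ge n+1$, let $V_1,\dots,V_N$ be i.i.d.\ from $\cD$, and let $Z\sim K(\cdot\mid W_N)$. For all $G$ and $B$ there is a set $\hat G\subseteq\cZ$, depending only on the multiset $\{V_1,\dots,V_N\}$, such that every predictor satisfies
\[
\E\big[\one\{Z\in\hat G\}(u(V_N;V_1,\dots,V_n)-\alpha)\big]\ge\E\Big[\chi_{G,B}(V_N,Z)\Big(\bar u(V_N)-\alpha-\frac{2N}M\Big)\Big].
\]
\end{lemma}
\begin{proof}
If $z$ exposes none of the $N$ points, put it in $\hat G$ when $z\in G$. If it exposes some, put it in $\hat G$ when all exposed points lie in $B$. Write $\chi=\chi_{G,B}(V_N,Z)$.

The points $V_j$ with $j<N$ are independent of $(V_N,Z)$. By Lemma~\ref{lem:t}, given $(V_N,Z)$, one of them is exposed with probability at most $N/M$. If none is, then $\one\{Z\in\hat G\}=\chi$. Since $0\le u\le1$,
\[
\E[\one\{Z\in\hat G\}\,u]\ge\E[\chi\,\bar u(V_N)]-\frac NM\E\chi .
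\]
Conversely, $Z\in\hat G$ and $\chi=0$ can hold together only if $V_N$ is not exposed and some other $V_j\in B$ is exposed. This event has probability at most
\begin{align*}
N\int\E[r_z\one\{r_z\le t\}]\ \PP[r_z>t,\,V\in B]\,d\nu
&\le\frac NM\int t\,\PP[r_z>t,\,V\in B]\,d\nu\\
&\le\frac NM\int\E[r_z\one\{r_z>t,\,V\in B\}]\,d\nu\le\frac NM\E\chi .
\end{align*}
Hence $\PP[Z\in\hat G]\le(1+N/M)\E\chi$. Subtracting $\alpha$ times this bound proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $N=n+1$. At the true label, let $u^\star$ be the vector computed by Algorithm~\ref{alg:main}. It is unique, so permuting the examples permutes its entries.

\paragraph{Part (a).}
By exchangeability, the left side of \eqref{eq:valid} equals $\E[N^{-1}\sum_i\Phi_G(W_i)(u_i^\star-\alpha)]$, which is at most $\gamma$.

\paragraph{Part (b).}
By the same symmetry, the cost is the expected optimal value of the program. Fix a rule $u$ with $\Delta_M(u)\le\gamma$, and define
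\[
h(z)=\E[\min\{r_z,t\}(u-\alpha)],\qquad
\mu(w)=1-\int\min\{r(w,z),t\}\,d\nu,\qquad
\beta(v)=\mu(w)(u(v)-\alpha)_+ .
\]
Note that $\sigma_M(w)=\mu(w)+\int t\one\{r(w,z)>t\}\,d\nu$. With $G=\{h>0\}$ and $B=\{u>\alpha\}$, this gives
\begin{equation}\label{eq:budget}
\gamma\ge\int_G\E[r_z\one\{r_z\le t\}(u-\alpha)]\,d\nu+\E[\sigma_M(u-\alpha)_+]\ge\int h_+\,d\nu+\E\beta .
\end{equation}
Set $u'=(1-\epsilon)u\,\one\{\beta\le\gamma/\epsilon\}$. By Markov's inequality, $\cost(u')\le\cost(u)+2\epsilon$. Also $u'-\alpha\le(1-\epsilon)(u-\alpha)-\epsilon\alpha$. We show that $u_i'=u'(V_i)$ is feasible with probability at least $1-2\epsilon$.

The measure $K(\cdot\mid w)$ is the sum of $\min\{r(w,\cdot),t\}\,\nu$ and a positive measure of mass $\mu(w)$. So the supremum in the constraint is at most $A_1+A_2$, where
\[
A_1=\int\Big(\frac1N\sum_i\min\{r(W_i,z),t\}(u_i'-\alpha)\Big)_+d\nu,\qquad
A_2=\frac1N\sum_i\mu(W_i)(u_i'-\alpha)_+ .
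\]

The terms of $A_2$ lie in $[0,\gamma/\epsilon]$ and have mean at most $(1-\epsilon)\E\beta\le\gamma$. Their variance is at most $\gamma^2/\epsilon$. By Chebyshev's inequality,
\begin{equation}\label{eq:A2}
A_2\le(1-\epsilon)\E\beta+\epsilon\gamma/2
\end{equation}
except with probability $4/(\epsilon^3N)\le\epsilon$. For $\gamma=0$ this holds surely.

For $A_1$, only points $z$ with $t>0$ contribute. Fix one, and let $\zeta_i=\min\{r(W_i,z)/t,1\}(u_i'-\alpha)$. Lemma~\ref{lem:t} gives
\[
|\zeta_i|\le1,\qquad \E\zeta_i^2\le\frac1M,\qquad \E\zeta_i\le(1-\epsilon)\frac{h(z)}t-\frac{\epsilon\alpha}M .
\]
Put $E_z=N^{-1}\sum_i\zeta_i-(1-\epsilon)h(z)/t$, $\lambda=\epsilon\alpha/2$ and $x=\lambda^2N/M\ge\Lambda$. From $e^y\le1+y+y^2$ for $|y|\le1$ we obtain
\[
\E e^{\lambda NE_z}\le\exp\big(N(\lambda^2-\lambda\epsilon\alpha)/M\big)=e^{-x}.
\]
Now $A_1\le(1-\epsilon)\int h_+\,d\nu+A_3$, where $A_3=\int_{t>0}t\,(E_z)_+\,d\nu$. There are two cases.
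\begin{itemize}
\item If $|\cZ|\le1/\gamma$, a union bound gives $\PP[A_3>0]\le|\cZ|e^{-x}\le\epsilon$.
\item Otherwise $e^{-x}\le\epsilon\gamma$. Using $t\le M$ and $y_+\le e^{\lambda Ny}/(\lambda N)$, we get $\E A_3\le\lambda e^{-x}/x\le\epsilon^2\gamma/2$.
\end{itemize}
In both cases $A_3\le\epsilon\gamma/2$ except with probability $\epsilon$. Together with \eqref{eq:budget} and \eqref{eq:A2}, this gives $A_1+A_2\le\gamma$ with probability at least $1-2\epsilon$. The objective lies in $[0,1]$, so its expected optimum is at most $\cost(u')+2\epsilon\le\cost(u)+4\epsilon$. Take the infimum over $u$.

\paragraph{Part (c).}
We may assume $M\ge N$, since otherwise the bound is negative. Let $\theta=4\sqrt{N/M}$. It suffices to prove
\begin{equation}\label{eq:shift}
\E[\chi_{G,B}(V,Z)(\bar u(V)-\alpha-\theta)]\le\gamma\qquad\text{for all }G,B.
\end{equation}
Indeed, the rule $\alpha\bar u/(\alpha+\theta)$ then has $\Delta_M\le\gamma$, and its cost is at most $\cost(\bar u)+\theta/\alpha$.

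Suppose first that the predictor is conformally valid. Given the multiset $\{V_1,\dots,V_N\}$, the sequence is exchangeable and $\hat G$ is fixed. So the left side in Lemma~\ref{lem:decode} is at most $\gamma$. Since $2N/M\le\theta$, this proves \eqref{eq:shift}.

Now let the predictor be i.i.d.\ $0$-valid and let $\cZ$ be countable. Write $\bar u_{\cD'}$ for its mean rule under $\cD'$. Pointwise, $|\bar u_{\cD'}-\bar u|\le n\,\mathrm{TV}(\cD',\cD)$. Fix $z$ with $\nu(z)>0$, and let $\cD_z$ be $\cD$ conditioned on $r_z\le t$. Then $\mathrm{TV}(\cD_z,\cD)\le1/M$. Validity under $\cD_z$ for the group $\{z\}$ gives
\begin{equation}\label{eq:pool}
\E[r_z\one\{r_z\le t\}(\bar u-\alpha-n/M)]\le0 .
\end{equation}
Next let $v$ be any point with $r(w,z)>t$. Put $\delta=1/\sqrt{nM}$, and let $\cD'$ be the mixture of $\cD_z$, with weight $1-\delta$, and the point mass at $v$. Validity under $\cD'$ for the group $\{z\}$ gives
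\[
\delta\,r(w,z)\,(\bar u_{\cD'}(v)-\alpha)\le\E_{\cD_z}r_z\le\frac{t/M}{1-1/M}\le\frac{2r(w,z)}M .
\]
Therefore $\bar u(v)\le\alpha+2/(\delta M)+n(\delta+1/M)\le\alpha+\theta$. So the exposed pairs contribute at most zero to \eqref{eq:shift}. By \eqref{eq:pool}, so do the others. \qed

\subsection{Proof of Corollary~\ref{cor:mi}}

If $\Delta_M(u)\le\gamma$, then \eqref{eq:point} and $\ell\ge r$ give $\E(u-\alpha)_+\le\gamma+\PP[r\le M]$. The lower bound follows from
\begin{equation}\label{eq:triv}
\cost(u)\ge\TRIV-\E(u-\alpha)_+ .
\end{equation}
For the upper bound, a change of measure and Lemma~\ref{lem:t} give
\begin{equation}\label{eq:com}
\PP[\ell>M]\le\PP[r>m]+m\,(P\otimes\nu)(\ell>M)\le\PP[r>m]+m/M .
\end{equation}
Write $\delta=\PP[\ell>M]$. As $\chi_{G,B}=\one\{Z\in G\}$ unless $\ell>M$, we have
\begin{equation}\label{eq:add}
\Delta_M(u)\le\Delta(u)+\delta .
\end{equation}
If $\Delta(u)\le\gamma$, the rule $\alpha+\frac\gamma{\gamma+\delta}(u-\alpha)$ therefore has $\Delta_M\le\gamma$ and cost at most $\cost(u)+\delta/\gamma$.

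The threshold statements follow from Theorem~\ref{thm:main}. Take $m=e^{(1+c/3)I}$ and $M=e^{(1+2c/3)I}$ above the threshold, and $M=e^{(1-c/2)I}$ below it. \qed

\subsection{Proof of Theorem~\ref{thm:rare}}

Constants depend only on $\pi$, $k$ and the fixed rates.

\paragraph{Step 1: evaluating $\ell$.}
Fix $(w,z)$ with $K(z\mid w)>0$. Let $\Xi=\ln(K(z\mid W')/K(z\mid w))$ with $W'\sim P$, and
\[
\psi(s)=\ln\E[e^{s\Xi}\one\{\Xi>-\infty\}]=-\sum_{j=1}^pi_s(w_j,z_j).
\]
Let $s$ minimize $\psi$ on $[0,1]$, and let $\E_s$ be the corresponding exponentially tilted expectation. Under $\E_s$, the variable $\Xi$ is a sum of $p$ independent bounded terms with mean $\psi'(s)$. With $f(x)=\min\{0,x\}-sx$,
\[
1/\ell(w,z)=\E\min\{1,e^\Xi\}=e^{\psi(s)}\,\E_se^{f(\Xi)} .
\]
The function $f$ is nonpositive and $1$-Lipschitz. It vanishes at $\psi'(s)$, because $\psi'(s)=0$ if $0<s<1$, $\psi'(s)\ge0$ if $s=0$, and $\psi'(s)\le0$ if $s=1$. Jensen's inequality gives $e^{-O(\sqrt p)}\le\E_se^{f(\Xi)}\le1$. Hence
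\begin{equation}\label{eq:gmi}
\ln\ell(w,z)=\max_{0\le s\le1}\sum_ji_s(w_j,z_j)+O(\sqrt p).
\end{equation}

\paragraph{Step 2: types.}
Let $\mathcal T$ be the set of $w$ whose empirical distribution is within $p^{-1/4}$ of $\pi$, so that $P(\mathcal T)\to1$. We use the standard estimates of \citet[Chapter 2]{CK11}. Given $w$, the sequence $Z$ has polynomially many possible conditional types $k'$. Uniformly over $w\in\mathcal T$, each has probability $e^{-p\,\mathrm d(k')+o(p)}$. By \eqref{eq:gmi}, $\ell=e^{pJ(k')+o(p)}$ on that event. The functions $J$ and $\mathrm d$ are continuous on the compact set of allowed channels, and each such channel is a limit of conditional types.

\paragraph{Step 3: part (b).}
Choose $R<R_1<R^\star(\tau)$ and $M=e^{pR_1}$. If $\tau>0$, move the maximizer slightly towards $k$. By convexity of $\mathrm d$, this gives $k'$ with $J(k')>R_1$ and $\mathrm d(k')<\tau$. So $\sigma_M\ge e^{-p\,\mathrm d(k')-o(p)}$ on $\mathcal T$. If $\tau=0$, the law of large numbers gives $\sigma_M\to1$ uniformly on $\mathcal T$.

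In both cases $\gamma/\min_{\mathcal T}\sigma_M\to0$. By \eqref{eq:point}, every rule with $\Delta_M(u)\le\gamma$ has $\E(u-\alpha)_+=o(1)$, uniformly in $u$. Now apply \eqref{eq:triv} and Theorem~\ref{thm:main}(c).

\paragraph{Step 4: part (a).}
Fix $\epsilon\in(0,1)$ and $R^\star(\tau)<R_0<R_1<R$, and put $M_j=e^{pR_j}$ within this step. Consider the compact set where $J\ge(R^\star(\tau)+R_0)/2$. It is empty if $\tau=\infty$, and otherwise $\mathrm d-\tau$ is bounded below on it by a positive constant. Step 2 therefore gives, for large $p$,
\begin{equation}\label{eq:typ}
\sigma_{M_0}(w)\le\epsilon\gamma\qquad\text{for all }w\in\mathcal T .
\end{equation}
One difficulty remains. An oracle might satisfy the constraint for a rare $z$ by covering atypical points that never appear in the sample. The next estimate shows that in this case enough unexposed atypical points are available instead.

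Let $q_j(z)=\PP[\ell(W,z)\le M_j\mid Z=z]$. Given $Z=z$, the coordinates of $W$ are independent. Resampling one changes $r(W,z)$ by a bounded factor, and so changes $\ln\ell(W,z)$ by at most a constant $c$. Let $\varphi$ equal $1$ up to $pR_0$, equal $0$ from $pR_1-c$ on, and be linear in between. Resampling one coordinate changes $\varphi(\ln\ell)$ by $O(1/p)$, and does not change it if $\ell>M_1$. The Efron--Stein inequality gives
\[
q_0(z)(1-q_1(z))\le\operatorname{Var}\big(\varphi(\ln\ell)\mid Z=z\big)\le O(1/p)\,q_1(z).
\]
So, for large $p$, every $z$ satisfies
\begin{equation}\label{eq:dich}
q_1(z)\ge1-\epsilon\qquad\text{or}\qquad q_0(z)\le\alpha q_1(z).
\end{equation}

Let $\Delta(u)\le\gamma$ and $u'=(1-\epsilon)u\,\one\{W\in\mathcal T\}$. Define $\chi_{G,B}$ at level $M_1$. Checking the three ranges of $\ell$ shows that
\[
\chi_{G,B}\,(u'-\alpha)\le\one\{W\in\mathcal T,\ \ell>M_0\}+\one\{Z\in G\}\Big((1-\epsilon)u\,\one\{\ell\le M_0\}-\alpha\one\{\ell\le M_1\}\Big).
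\]
The first term has mean at most $\epsilon\gamma$ by \eqref{eq:typ}. Given $Z=z$, the large bracket has mean at most $(1-\epsilon)\E[u-\alpha\mid Z=z]$ in the first case of \eqref{eq:dich}, and at most zero in the second. Hence $\Delta_{M_1}(u')\le\epsilon\gamma+(1-\epsilon)\Delta(u)\le\gamma$.

It follows that $L_\gamma(M_1)\le\OPT_\gamma+\epsilon+o(1)$. Since $\Lambda=O(p)$, Theorem~\ref{thm:main}(b) applies with $M=M_1$. Let $\epsilon\downarrow0$. \qed

\section{Proofs from Section~\ref{sec:work}}\label{app:work}

\subsection{Upper Bound in Theorem~\ref{thm:work}}

Assume that the bound is finite, and take
\[
m=\Big\lceil\max\big\{48\sqrt M\,\eta^{-3},\ (H_{\eta^3}+\ln(4/\eta))\,\eta^{-4}\big\}\Big\rceil .
\]
Witnesses may be chosen from a countable $L^1(P)$-dense subset of $\{u_0:\Delta_P(u_0)\le3\eta\}$, so the algorithm is measurable. Let $\tilde\mu(w)=1-\int\tilde r(w,z)\,d\nu$ be the mass removed by truncation. Then $\E_P\tilde\mu\le\eta^3$.

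\paragraph{Step 1: the test, under any $\cD$.}
Condition on the first block. Write $\xi=\xi(V;\hat u)$, $F=\E_\cD\xi$ and $d=\|F-F_0\|$, and let $\Sigma$ be the covariance operator of $\xi$. Since $\E_P\tilde r\le1$, we have $\|F_0\|\le\sqrt2$. An independent copy $\xi'$ satisfies $0\le\langle\xi,\xi'\rangle\le2M$. As $0\preceq\Sigma\preceq\E[\xi\otimes\xi]$,
\[
\|\Sigma\|_{\mathrm{HS}}^2\le\E\langle\xi,\xi'\rangle^2\le2M\,\E\langle\xi,\xi'\rangle=2M\|F\|^2\le2M(\sqrt2+d)^2 .
\]
With $\omega=\|\Sigma\|_{\mathrm{HS}}/m$, independence of the two blocks gives
\[
\E T=d^2,\qquad\operatorname{Var}T=\frac2m\langle F-F_0,\Sigma(F-F_0)\rangle+\omega^2\le2d^2\omega+\omega^2 .
\]
Put $x=\max\{d^2,\eta^2\}$. Then $\omega/x\le4\sqrt M/(m\eta^2)\le\eta/12$. By Chebyshev's inequality,
\[
\PP[|T-d^2|\ge x/2]\le8\omega/x+4(\omega/x)^2\le\eta .
\]
So, with probability at least $1-\eta$, the test accepts if $d^2\le5\eta^2$ and rejects if $d\ge5\eta$.

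\paragraph{Step 2: validity, under any $\cD$.}
Write $F=(F^1,F^2)$ and $F_0=(F_0^1,F_0^2)$. Then $\E_\cD\tilde\mu=1-\int F^1d\nu\le\eta^3+d$. For every $G$,
\begin{align*}
\E_\cD[\Phi_G(\hat u-\alpha)]&\le\int_G(F^2-\alpha F^1)\,d\nu+\E_\cD\tilde\mu\\
&\le\int_G(F_0^2-\alpha F_0^1)\,d\nu+3d+\eta^3\le\Delta_P(u_0)+3d+2\eta^3 .
\end{align*}
This is at most $20\eta$ if $d<5\eta$. If $d\ge5\eta$, the rule $\hat u$ is returned with probability at most $\eta$. The fallback $u\equiv0$ has no violation. So \eqref{eq:valid} holds with slack $21\eta\le\epsilon$.

\paragraph{Step 3: a good candidate.}
From now on let $\cD$ have marginal $P$. Define $\psi(x)=\max_{0\le a\le1}(ax-\eta a^2/2)$. Its derivative is the maximizer, namely $x/\eta$ clipped to $[0,1]$.

The continuous convex functional $q\mapsto\E[\psi(S-q)+\alpha q]$ attains its minimum on the $L^2(P)$-closure of $\cF/\eta$, which is weakly compact. Let $q^\star$ be a minimizer and $u^\star=\psi'(S-q^\star)$. The first-order condition says that $q^\star$ maximizes $\E[q(u^\star-\alpha)]$. Thus $\E[q^\star(u^\star-\alpha)]=\Delta(u^\star)/\eta$. For any rule $u$ with $\Delta(u)=0$, pointwise optimality of $u^\star$ gives
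\[
\E[Su^\star]-\Delta(u^\star)/\eta\ \ge\ \E[Su-q^\star(u-\alpha)]-\eta/2\ \ge\ \E[Su]-\eta/2 .
\]
Therefore $\Delta(u^\star)\le2\eta$ and $\cost(u^\star)\le\OPT_0+\eta/2$. Choose $\Phi^\star\in\cN$ within $\eta^3$ of $\eta q^\star$. Then $\E|u_{\Phi^\star}-u^\star|\le\eta$, so $\Delta(u_{\Phi^\star})\le3\eta$ and $\cost(u_{\Phi^\star})\le\OPT_0+3\eta/2$.

\paragraph{Step 4: efficiency.}
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the first block estimates all of $\E[\Psi u_\Phi]$ and $\cost(u_\Phi)$, for $\Phi,\Psi\in\cN$, with error less than $\eta^2$. On this event $u_{\Phi^\star}$ is admissible, with witness $\E[u_{\Phi^\star}\mid W]$. So $\cost(\hat u)\le\OPT_0+3\eta/2+2\eta^2$.

On the same event, $|\E[\Psi(\hat u-u_0)]|\le2\eta^2+\eta^3$ for all $\Psi\in\cF$. Moreover $F^1=F_0^1$ and $|F^2-F_0^2|\le1$. Hence
\[
d^2\le\int|F^2-F_0^2|\,d\nu\le2(2\eta^2+\eta^3)+\E_P\tilde\mu\le5\eta^2 .
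\]
By Step 1 the test accepts with probability at least $1-\eta$. The expected cost is at most $\OPT_0+3\eta/2+2\eta^2+2\eta\le\OPT_0+\epsilon$. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:work}}

Fix a predictor on $n$ examples that meets the definition of $n_\epsilon(\{P\})$. Using the right inverse, we identify an example with its pair $(W,S)$.

\paragraph{The term $\sqrt{M_\rho}$.}
Let $S\sim\mathrm{Bernoulli}(\alpha)$ be independent of $W\sim P$. The rule $u=S$ shows that $\OPT_0=0$, so $\E[S(1-\bar u)]\le\epsilon$. Put $M=25(n+1)^2/\epsilon^2$ and $N=\lceil(n+1)\sqrt M\rceil$. Draw $V_1,\dots,V_N$, and form $\hat G$ from $G=\emptyset$ and $B=\{\bar u>\alpha\}$ as in Lemma~\ref{lem:decode}.

Apply validity to the empirical distribution of these $N$ points and to the group $\hat G$. The $n+1$ resampled indices are distinct except with probability $n(n+1)/(2N)$. When they are distinct, the experiment has the law in Lemma~\ref{lem:decode}. The integrand has range of length one, so the left side of that lemma is at most $\epsilon+n(n+1)/(2N)$. Hence
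\[
\E[\sigma_M(\bar u-\alpha)_+]\le\epsilon+\frac{n(n+1)}{2N}+\frac{2N}M\le\epsilon+\frac{5(n+1)}{\sqrt M}=2\epsilon .
\]
The left side is at least $\E[\sigma_MS(\bar u-\alpha)]\ge\alpha(1-\alpha)\PP[r>M]-\epsilon$. So $\PP[r>M]\le6\epsilon/\kappa\le\rho$. This means $M_\rho\le25(n+1)^2/\epsilon^2$.

\paragraph{The term $H_\rho$.}
For $\Phi\in\cF$, let $\cD_\Phi$ draw $W\sim P$ and set $S=(\kappa\Phi(W)+U)/2$, with $U$ independent and uniform on $[0,1]$. The conditional $(1-\alpha)$-quantile of $S$ is $q_\Phi=(\kappa\Phi+1-\alpha)/2$, which belongs to $\cF$. The rule $u^\circ=\one\{S>q_\Phi\}$ has $\Delta(u^\circ)=0$. Define
\[
\mathcal L_\Phi(u)=\E_{\cD_\Phi}\big[|S-q_\Phi|\,|u^\circ-u|\big]=\cost(u)-\cost(u^\circ)+\E_{\cD_\Phi}[q_\Phi(u-\alpha)].
\]
Efficiency and validity give $\E\,\mathcal L_\Phi(u(\cdot\,;D))\le2\epsilon$ under $\cD_\Phi$.

Take two functions $\Phi,\Phi'$. The interval between $q_\Phi(w)$ and $q_{\Phi'}(w)$ has length at most $\kappa/2$, so both conditional densities of $S$ equal $2$ on it. The two threshold rules disagree there. For every rule $u$, it follows that
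\[
\mathcal L_\Phi(u)+\mathcal L_{\Phi'}(u)\ge\tfrac12\E(q_\Phi-q_{\Phi'})^2\ge\tfrac{\kappa^2}8\|\Phi-\Phi'\|_{L^1(P)}^2 .
\]
Now draw $\Phi$ uniformly from a finite family of size $A$ with pairwise distances above $\rho$. Estimate it by minimizing $\mathcal L_\Phi(u(\cdot\,;D))$ over the family. By Markov's inequality, the error probability is at most $32\epsilon/(\kappa\rho)^2=1/2$.

Each example carries at most $\ln2$ nats about $\Phi$. This is because $W$ is independent of $\Phi$, the score lies in $[0,1]$, and given $(\Phi,W)$ it is uniform on an interval of length $1/2$. Fano's inequality gives $\ln A\le2(n+1)\ln2$. A maximal such family is a $\rho$-net, so $H_\rho\le2(n+1)$. \qed

\subsection{Proof of Corollary~\ref{cor:exp}}

The assumption on $\epsilon$ gives $\rho\le1/16$. Both entropy lower bounds come from finding a Mondrian partition inside the attribute.

\begin{lemma}\label{lem:mondrian}
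Suppose that two finite-valued functions satisfy $\PP[f(W)\ne f'(Z)]\le1/16$. Suppose also that some set of values of $f(W)$ has total probability at least $3/4$, and each of these values has probability at most $1/A$. Then $H_{1/16}\ge A/64-\ln2$.
\end{lemma}
\begin{proof}
Draw $\lfloor e^{A/64}\rfloor$ independent uniform subsets $E$ of that set of values. For two of them, the $L^1(P)$ distance between the indicators $\one\{f(W)\in E\}$ has mean at least $3/8$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $e^{-A/32}$. So some choice makes all pairwise distances exceed $1/4$.

Each indicator is within $1/16$ of the membership function of the group $\{f'(Z)\in E\}$. These membership functions are thus more than $1/8$ apart, and no ball of radius $1/16$ contains two of them.
\end{proof}

\paragraph{With the working model $\pi^{\otimes p}$.}
By the law of large numbers, $M_\delta=e^{pI(\pi,k)+o(p)}$ for each fixed $\delta\in(0,1)$. By Theorem~\ref{thm:work}, it remains to bound the entropy.

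Let $\Gamma$ be the sequence of components containing $W_1,\dots,W_p$. It is a function of $W$ and also a function of $Z$. With probability tending to one, it lies in a typical set of $e^{p\GK+o(p)}$ sequences, each of probability $e^{-p\GK+o(p)}$. If $\GK>0$, Lemma~\ref{lem:mondrian} gives $H_\rho\ge e^{p\GK-o(p)}$.

For the upper bound, condition on $\Gamma$. The pairs $(W_j,Z_j)$ are then independent, and each has a connected support graph. For such a pair, the conditional expectation operator has norm strictly below one on mean-zero functions \citep{W75}. Let $\varsigma<1$ bound these finitely many norms.

The map $g\mapsto\Phi_g$ is the tensor product of these operators. Its singular functions are products, and those with more than $h$ nonconstant factors have singular value at most $\varsigma^{h+1}$. So, given $\Gamma$, every $\Phi_g$ is within $\varsigma^{h+1}$ in $L^2$ of a fixed space of dimension at most $(1+p|\mathcal A|)^h$.

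Fix $\delta\in(0,1)$ and choose $h$ with $\varsigma^{h+1}\le\delta/4$. The direct sum of these spaces over typical $\Gamma$ has dimension $d\le e^{p\GK+o(p)}$. For large $p$, each $\Phi_g$ is within $\delta/2$ in $L^1(P)$ of its orthogonal projection onto this sum, and the projection lies in the unit ball. That ball has a $\delta/2$-net of size $(1+4/\delta)^d$, and clipping the net to $[0,1]$ only brings it closer to $\cF$. Hence $H_\delta\le e^{p\GK+o(p)}$, which proves the first limit.

\paragraph{Over all laws.}
Let $C_k=\max_{\pi'}I(\pi',k)$. For $0<R<C_k$ and large $p$, Shannon's coding theorem provides a code with at least $e^{pR}$ distinct codewords and average error at most $1/16$. Let $P$ be uniform on the code, let $f$ be the identity and let $f'$ be the decoder. Lemma~\ref{lem:mondrian} and Theorem~\ref{thm:work} show that the exponent is at least $R$.

Conversely, the capacity-achieving output law $q$ satisfies $\mathrm{KL}(k(\cdot\mid a)\,\|\,q)\le C_k$ for every $a$ \citep[Theorem 4.5.1]{G68}. Fix $c>0$, and put $m=e^{p(C_k+c)}$ and $M=e^{p(C_k+2c)}$. By Chebyshev's inequality, $\PP[K(Z\mid W)>m\,q^{\otimes p}(Z)]=O(1/p)$, uniformly over all laws of $W$. The change of measure in \eqref{eq:com}, with $q^{\otimes p}$ in place of $\nu$, gives
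\[
\PP[\ell>M]\le O(1/p)+m/M\le\epsilon
\]
for large $p$. By \eqref{eq:add}, $L_\epsilon(M)\le\OPT_0$ at every $\cD$. Theorem~\ref{thm:main}(b), with slack $\epsilon$ and accuracy $\epsilon/4$, shows that $O_{\alpha,\epsilon}(M)$ examples suffice for Algorithm~\ref{alg:main}. Let $c\downarrow0$. \qed

\end{document}
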